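# Can Temporal-Difference Learning Keep What It Learns? The Lifespan of Mean-Field TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with an infinitely wide two-layer network of output scale $\alpha$ is known to reach a squared error of $O(\alpha^{-1})$ at some moment of training (Zhang et al., 2020). This guarantee covers the best iterate and says nothing about later ones.

We ask: *Once TD has found the value function, does it stay there? If not, how long does it stay?*

We prove that it stays for a time of order $\alpha^2$ and that the exponent $2$ is sharp. Up to that time, the last iterate has squared error $O(1/t)$. Conversely, for each discount factor, we construct one realizable on-policy problem and one smooth activation function with the following property. For **every** $\alpha\ge1$, the squared error is at least $\alpha^2$ at **all** times after $\alpha^{2+o(1)}$. The same happens at finite width $m$ for every scaling $\alpha=m^\beta$ with $0<\beta<1/2$. Weight decay toward the initialization prevents this failure, and its critical strength is $\alpha^{-2+o(1)}$.

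## 1 Introduction

On-policy TD converges with linear function approximation but may diverge with nonlinear approximation (Tsitsiklis and Van Roy, 1997). The usual theoretical remedy is a wide network whose output is multiplied by a large factor $\alpha$. For two-layer networks with Gaussian initialization, Zhang et al. (2020) show that the mean-field limit $Q_t$ of TD satisfies
$$
\inf_{t\le T}\|Q_t-Q^*\|_{\mathcal D}^2=O(T^{-1}+\alpha^{-1}), \tag{1.1}
$$
where $Q^*$ solves the projected Bellman equation.

Their proof compares two times. The first is when the error reaches $O(\alpha^{-1})$. The second, denoted $t_*$, is when the parameter distribution leaves a Wasserstein ball of radius $O(\alpha^{-1})$ around an optimal distribution. They show that the first comes no later than the second. This leaves open whether $t_*$ is finite, and whether the infimum in (1.1) is needed. For regression by gradient flow, the best iterate is the last one, but TD has no such monotonicity.

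**Contribution.** We determine the worst-case exponent of $t_*$ and show what can happen afterwards, under the hypotheses of (1.1).

1. For all $t\le c\alpha^2$, the squared error is $O(1/t)$ (Theorem 4.3). This replaces the best iterate by the last one and improves the attainable error from $\alpha^{-1}$ to $\alpha^{-2}$.
2. On one instance, which does not depend on $\alpha$, the squared error is at least $\alpha^2$ for all $t\ge\alpha^{2+o(1)}$ (Theorem 4.4). This is the largest order that the network can produce. Hence no finite $\alpha$ makes TD stable in general.
3. Weight decay toward the initialization of strength $C\alpha^{-2}$ gives exponential convergence with squared error $O(\alpha^{-2})$ (Theorem 6.1). A strength of $\alpha^{-2-o(1)}$ can fail.

The main result is the second one, and its mechanism is an avalanche. A population of neurons in the Gaussian tail, of mass about $\alpha^{-2}$, is too small to fit its share of the target. It is pushed into a region where the semigradient propels it forward, and it locks into a wrong prediction. Through bootstrapping, this prediction sets off a population larger by a constant factor. After $O(\log\alpha)$ ever faster rounds, the avalanche reaches the bulk of the network.

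The activation function is built for this purpose. It belongs to the class covered by (1.1), but it is not a ridge function and its output weights saturate. We make no claim of failure for a particular standard activation such as the sigmoid.

**Related Work.** The self-propulsion that we use comes from the spiral of Tsitsiklis and Van Roy (1997); see Brandfonbrener and Bruna (2020) for its geometry. Agazzi and Lu (2021) show that output scaling (Chizat et al., 2019) cures that example. More generally, they prove convergence for all sufficiently large $\alpha$ when the model is finite-dimensional and satisfies a rank condition. Theorem 4.4 shows that such a threshold need not exist for infinitely wide networks on infinite state spaces.

Other analyses keep the parameters near their initialization by projection (Cai et al., 2019), early stopping (Cayci et al., 2023), or restarts (Zhang et al., 2021). Our example shows that some such device is necessary under the hypotheses of (1.1). Settai et al. (2026) prove last-iterate convergence of mean-field TD with Langevin noise and weight decay, provided that the regularization dominates the sensitivity of the bootstrap target. Theorem 6.1 uses no noise and a vanishing regularizer, although it stays in the near-initialization regime. Li et al. (2026) study feature acquisition by TD on a structured family of finite-horizon problems. For gradient flow, Boix-Adserà and Littwin (2023) find the tight horizon $\Theta(\alpha)$ for the validity of linearization, without an assumption on the target.

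Our distance estimate refines that of Zhang et al. (2020) and resembles the projection-free arguments of Telgarsky (2022) and Cayci et al. (2023). The time weights in Lemma 5.2 follow the classical smoothing estimates for gradient flows (Brézis, 1973). Chaining copies of one circuit across scales is in the spirit of Tao (2016).

**Notations.** We write $|\cdot|$ for the Euclidean norm and a dot for the derivative in $t$. Constants denoted by $C$ do not depend on $\alpha$, $m$, $\lambda$, or $t$.

## 2 Background

### 2.1 Policy Evaluation

A policy $\pi$ induces a Markov chain on state-action pairs $x\in\mathcal X$, with transition operator $P$, stationary distribution $\mathcal D$, and mean reward $r$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal D}$ be the inner product and norm of $L^2(\mathcal D)$. For a discount factor $\gamma\in[0,1)$, set
$$
\mathcal T^\pi Q=r+\gamma PQ,\qquad A=\mathrm{Id}-\gamma P,\qquad \mathcal E(Q)=\langle Q,AQ\rangle .
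$$
The Q-function $Q^\pi$ solves $AQ^\pi=r$. Since $\|PQ\|_{\mathcal D}\le\|Q\|_{\mathcal D}$, we have
$$
(1-\gamma)\|Q\|_{\mathcal D}^2\le\mathcal E(Q),\qquad \|AQ\|_{\mathcal D}^2\le 2\|Q\|_{\mathcal D}^2-2\gamma\langle Q,PQ\rangle=2\mathcal E(Q). \tag{2.1}
$$

### 2.2 Wasserstein Space

Let $\mathcal W_2$ be the Wasserstein-2 distance on $\mathscr P_2(\mathbb R^D)$, the probability measures with finite second moment, and let $\rho_0=N(0,I_D)$. The inequality of Talagrand (1996), together with $D_{\rm KL}\le D_{\chi^2}$, gives
$$
\mathcal W_2(\rho,\rho_0)^2\le 2D_{\rm KL}(\rho\,\|\,\rho_0)\le 2D_{\chi^2}(\rho\,\|\,\rho_0). \tag{2.2}
$$

## 3 Temporal-Difference Learning

**Parameterization of Q-Function.** A distribution $\rho$ of neurons and a scale $\alpha\ge1$ define the network $Q(x;\rho)=\alpha\int\sigma(x;\theta)\,d\rho(\theta)$. The class at scale one is
$$
\mathcal F=\Bigl\{\int\sigma(\cdot;\theta)\,d\rho(\theta):\rho\in\mathscr P_2(\mathbb R^D)\Bigr\}.
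$$
We denote by $\Pi_{\mathcal F}$ the projection onto its closure in $L^2(\mathcal D)$.

**TD Dynamics.** For $\lambda\ge0$ and $\theta_0\sim\mu_0$, consider
$$
\dot\theta_t=-\alpha^{-1}\bigl\langle AQ_t-r,\nabla_\theta\sigma(\cdot;\theta_t)\bigr\rangle-\lambda(\theta_t-\theta_0),\qquad Q_t=Q(\cdot;\mu_t),\quad \mu_t=\operatorname{law}(\theta_t). \tag{3.1}
$$
Plain TD has $\lambda=0$, and $\lambda>0$ adds weight decay toward the initialization. Under Assumption 4.1 below, the right-hand side is Lipschitz, so (3.1) has a unique global solution.

**Mean-Field Limit and Finite Width.** When $\mu_0=\rho_0$, we call (3.1) the *mean-field dynamics* and write $\rho_t=\mu_t$. For $\lambda=0$, this $\rho_t$ solves the PDE of Zhang et al. (2020) with their time scaling $\eta=\alpha^{-2}$. As they do, we measure the change of the feature representation by the change of $\rho_t$.

When $\mu_0$ is the empirical measure of $m$ independent draws from $\rho_0$, we call (3.1) the *width-$m$ dynamics*. It is expected TD in continuous time with $m$ neurons.

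## 4 Main Results

We work under the hypotheses of (1.1).

**Assumption 4.1.** The rewards are bounded and $|x|\le1$ on $\mathcal X$. The activation has the form $\sigma(x;\theta)=\sigma_0(b)\sigma_1(x;\mathbf w)$, where $\theta=(\mathbf w,b)$ and $\sigma_0$ is odd. It is $C^2$ in $\theta$, with
$$
|\sigma|\le B_0,\qquad |\nabla_\theta\sigma|\le B_1|x|,\qquad \|\nabla^2_\theta\sigma\|_{\rm F}\le B_2|x|^2 .
$$

**Assumption 4.2.** The solution of $Q=\Pi_{\mathcal F}\mathcal T^\pi Q$ is $Q^*=\int\sigma(\cdot;\theta)\,d\bar\rho(\theta)$, where $\bar\rho$ has a positive density and $\bar D^2=D_{\chi^2}(\bar\rho\,\|\,\rho_0)\in(0,\infty)$.

### 4.1 Lifespan of the Mean-Field Dynamics

**Theorem 4.3 (Learning).** Let Assumptions 4.1 and 4.2 hold, let $\lambda=0$, and set $t_\alpha=\alpha^2/(4B_2^2\bar D^2)$. For all $0<t\le t_\alpha$, the mean-field dynamics satisfies
$$
\|Q_t-Q^*\|_{\mathcal D}^2\le\frac{52\bar D^2}{(1-\gamma)^{3/2}\,t},\qquad \mathcal W_2(\rho_t,\rho_0)\le\frac{4\bar D}{\alpha}.
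$$
If the chain is reversible or $\gamma=0$, the error bound at time $t_\alpha$ remains valid at all later times.

The next theorem shows that, without reversibility, the horizon $t_\alpha$ cannot be extended by any power of $\alpha$.

**Theorem 4.4 (Forgetting).** For every $\gamma\in(0,1)$, there exist a Markov decision process with one action and countably many states, an activation with $D=3$, and a constant $C$ with the following properties.

(i) Assumptions 4.1 and 4.2 hold, with $\bar D\le1$, $Q^*=Q^\pi$, and $\|Q^*\|_{\mathcal D}\le1$. The chain is irreducible and uniformly ergodic. The activation has bounded $\theta$-derivatives of every order.

(ii) Let $\alpha\ge1$, $T_\alpha=\alpha^2\exp\bigl(C\sqrt{\log 2\alpha}\bigr)$, and $0\le\lambda\le1/T_\alpha$. The mean-field dynamics satisfies
$$
\|Q_t-Q^*\|_{\mathcal D}^2\ge\alpha^2\quad\text{and}\quad\mathcal W_2(\mu_t,\rho_0)\ge1/C\qquad\text{for all }t\ge T_\alpha. \tag{4.1}
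$$

(iii) For the same $\alpha$ and $\lambda$, the width-$m$ dynamics satisfies (4.1) with probability at least $1-T_\alpha/m$.

On this instance, the squared error of plain TD starts at most $1$, falls to $O(\alpha^{-2})$, and then rises permanently to order $\alpha^2$. The representation does eventually move by an amount independent of $\alpha$, but the value function is lost in the process. Bootstrapping is responsible: regression on the same $Q^*$ with the same network is the case $\gamma=0$ of Theorem 4.3, and it keeps the error $O(\alpha^{-2})$ forever.

The constant $C$ is very large. We optimize neither it nor the subpolynomial factor in $T_\alpha$.

### 4.2 Lifespan at Finite Width

The phenomenon occurs at every polynomial scaling strictly between the mean-field scaling $\alpha=1$ and the neural tangent scaling $\alpha=\sqrt m$.

**Corollary 4.5.** Take the instance of Theorem 4.4 with $\lambda=0$ and $\alpha=m^\beta$, where $0<\beta<1/2$. Fix $0<\beta'<\min\{2\beta,1-2\beta\}$. With probability tending to one as $m\to\infty$, the width-$m$ dynamics has squared error at most $Cm^{-\beta'}\log m$ at time $m^{\beta'}$, and at least $m^{2\beta}$ at all times after $m^{2\beta+o(1)}$.

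## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.3

We begin with two lemmas. Let $\theta^*$ be a random vector on the same probability space as $\theta_0$, and suppose that
$$
\alpha^2\,\mathbb E|\theta^*-\theta_0|^2\le R^2,\qquad \|\alpha\,\mathbb E\sigma(\cdot;\theta^*)-Q^*\|_{\mathcal D}\le\zeta \tag{5.1}
$$
for some $R>0$ and $\zeta\ge0$. Put $\Delta=B_2R^2/\alpha+\zeta$ and
$$
e_t=Q_t-Q^*,\quad E_t=\mathcal E(e_t),\quad d_t=\alpha^2\mathbb E|\theta_t-\theta^*|^2,\quad N_t=\alpha^2\mathbb E|\dot\theta_t|^2,\quad \ell_t=\frac{B_2\sqrt{2E_t}}{\alpha}.
$$

**Lemma 5.1.** Under Assumptions 4.1 and 4.2,
$$
\dot d_t\le-E_t+2\Delta^2-\lambda(d_t-R^2)\qquad\text{whenever }d_t\le2R^2, \tag{5.2}
$$
$$
\dot N_t\le-2\mathcal E(\dot e_t)+2(\ell_t-\lambda)N_t. \tag{5.3}
$$
If $\lambda=0$, then also $N_t=-\langle Ae_t,\dot e_t\rangle$.

*Proof.* See §A.1. ∎

**Lemma 5.2.** If in addition $\lambda=0$ and $t\le R^2/(2\Delta^2)$, then $d_t\le2R^2$ and $tE_t\le26R^2/\sqrt{1-\gamma}$.

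*Proof.* See §A.2. ∎

*Proof of Theorem 4.3.* We use the comparison measure $\rho^*=\rho_0+\alpha^{-1}(\bar\rho-\rho_0)$ of Zhang et al. (2020). Since $\sigma_0$ is odd, $Q(\cdot;\rho^*)=Q^*$. Moreover, $D_{\chi^2}(\rho^*\|\rho_0)=\bar D^2/\alpha^2$. By (2.2), an optimal coupling of $\rho_0$ and $\rho^*$ satisfies (5.1) with $R^2=2\bar D^2$ and $\zeta=0$.

For these values, $R^2/(2\Delta^2)=t_\alpha$. Lemma 5.2 and (2.1) give the error bound. The triangle inequality gives $\mathcal W_2(\rho_t,\rho_0)\le(1+\sqrt2)R/\alpha\le4\bar D/\alpha$.

If $A$ is self-adjoint, then $\dot E_t=2\langle Ae_t,\dot e_t\rangle=-2N_t\le0$, as observed by Ollivier (2018). This proves the last claim. ∎

Taking $R=\alpha\mathcal W_2(\rho_0,\rho^*)$ instead shows that the exit time
$$
t_*=\inf\{t:\mathcal W_2(\rho_t,\rho^*)>2\mathcal W_2(\rho_0,\rho^*)\}
$$
is at least $t_\alpha$. On the instance of Theorem 4.4, (4.1) gives $t_*\le T_\alpha$ for large $\alpha$. Hence $t_*=\alpha^{2+o(1)}$ on that instance.

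### 5.2 One Stage of the Avalanche

Fix $\gamma\in(0,1)$ and set
$$
S=1+420/\gamma,\qquad \omega=8S/\gamma,\qquad g=1+\gamma/2,\qquad \kappa=1-i\gamma/2 .
$$
Choose smooth nondecreasing functions as follows.

- The function $f:\mathbb R\to\mathbb R$ is odd, equals $s$ on $[-S,S]$, is constant on $[S+1,\infty)$, and satisfies $|f|\le S+1$.
- The function $\varrho$ vanishes on $[0,1]$, equals $1$ on $[2,\infty)$, and satisfies $\varrho'\le2$.
- The function $\varphi$ equals $\omega s$ on $[0,S]$, is constant on $[S+1,\infty)$, and satisfies $\varphi\le\omega S+\gamma/8$.

Let $z:\mathbb R\to\mathbb C$ be the smooth odd function with $z(s)=\varrho(s)e^{i\varphi(s)}$ for $s\ge0$. The feature $f$ receives and transmits a signal. The feature $z$ runs around a circle and provides the propulsion.

An *$\varepsilon$-cell* consists of continuous functions $I,F:[0,\infty)\to\mathbb R$ and $Z:[0,\infty)\to\mathbb C$, a number $\tilde\lambda\in[0,\varepsilon]$, and a random initial value $s(0)\in[-\varepsilon,\varepsilon]$, such that the solution of
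$$
\frac{ds}{d\tau}=(I-gF)f'(s)-\operatorname{Re}\bigl(\kappa Z\,\overline{z'(s)}\bigr)-\tilde\lambda\bigl(s-s(0)\bigr) \tag{5.4}
$$
satisfies, at all times,
$$
|F-\mathbb Ef(s)|\le3\varepsilon(S+1),\qquad |Z-\mathbb Ez(s)|\le3\varepsilon . \tag{5.5}
$$
We call $I$ the input and $F$ the output. The next lemma says that a cell tolerates a small input for an arbitrarily long time, and then responds to a large input with a permanent large output.

**Lemma 5.3.** For every $\Lambda>0$, there is an $\varepsilon\in(0,1/(3S+3)]$, depending only on $\gamma$ and $\Lambda$, with the following property. Suppose that the input of an $\varepsilon$-cell satisfies, for some $0\le\tau_1\le\tau_2\le\tau_1+\Lambda$,
$$
-\tfrac14\le I\le3S\ \text{ on }[0,\infty),\qquad I\le\tfrac12\ \text{ on }[0,\tau_1),\qquad I\ge7\ \text{ on }[\tau_2,\infty).
$$
Then there are times $0\le\tau_3\le\tau_4\le\min\{\tau_3+S,\ \tau_2+S+1\}$ such that
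$$
F\ge-3\ \text{ on }[0,\infty),\qquad F\le3\ \text{ on }[0,\tau_3],\qquad F\ge S-1\ \text{ on }[\tau_4,\infty).
$$

*Proof.* See §A.3. ∎

The bound on the switching time $\tau_4-\tau_3$ does not depend on $\Lambda$. This allows us to chain arbitrarily many cells with the same $\varepsilon$. Choose an integer $n_0\ge1$ such that $3Se^{\sqrt n-n/2}\le1/4$ for all $n\ge n_0$. From now on, $\varepsilon$ is the number given by Lemma 5.3 for
$$
\Lambda=2(S+1)e^{4n_0}.
$$

### 5.3 Construction of the Instance

**Markov Chain.** The states are the pairs $(j,k)\in\{0,1,2,\dots\}\times\mathbb Z_4$, identified with distinct points of the unit circle. We call $j$ the level. Let
$$
a_j=e^{-\sqrt j},\qquad p_j=a_j\Big/\sum_{l\ge0}a_l,\qquad p_{-1}=0 .
$$
Then $1\le a_j/a_{j+1}\le e$ and $p_0\ge1/3$. From $(j,k)$, the chain moves

- to $(j,k+1)$ with probability $1/2$;
- to each of $(j+1,k)$ and $(j+1,k+2)$ with probability $1/16$;
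- to a fresh state $(j',k')$ with probability $3/8$, where $k'$ is uniform and, independently, $j'$ has the probabilities $(4p_{j'}-p_{j'-1})/3$.

The last probabilities are positive and sum to one, so the chain is irreducible and uniformly ergodic. The identity $p_j/2+p_{j-1}/8+(4p_j-p_{j-1})/8=p_j$ shows that $\mathcal D(j,k)=p_j/4$.

We say that the function $(j,k)\mapsto(-1)^kU_j+\sqrt2\operatorname{Re}(i^kV_j)$ has *coordinates* $(U_j,V_j)\in\mathbb R\times\mathbb C$. The inner product of two such functions is
$$
\sum_jp_j\bigl(U_j\tilde U_j+\operatorname{Re}(V_j\overline{\tilde V_j})\bigr).
$$
Averaging over the three kinds of move sends the coordinates to $(-U_j,iV_j)$, $(U_{j+1},0)$, and $(0,0)$, respectively. Therefore
$$
A:(U_j,V_j)\longmapsto\bigl(gU_j-\tfrac\gamma8U_{j+1},\ \kappa V_j\bigr). \tag{5.6}
$$

**Activation Function.** Write $\theta=(w,v,b)\in\mathbb R^3$ and $y(w)=-\log\mathbb P(N(0,1)>w)$. Under $\rho_0$, the variable $y(w)$ is standard exponential. Thus the slab $\Omega_j=\{j\le y(w)<j+1\}$ has mass
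$$
M_j=(1-e^{-1})e^{-j}.
$$
For a small $\iota>0$, let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[\iota,1-\iota]$. Put $\chi_j(w)=\chi(y(w)-j)$. Let $\sigma_0$ be smooth, odd, nondecreasing, and equal to $\operatorname{sign}(b)$ for $|b|\ge\iota$. For $L>0$, define
$$
G_j=\{\iota<y(w)-j<1-\iota,\ |v|\le\varepsilon L,\ |b|>\iota\}\subset\Omega_j .
$$
The ratio $\rho_0(G_j)/M_j$ does not depend on $j$. We fix $\iota$ small and $L$ large so that it is at least $1-\varepsilon/2$. The activation is
$$
\sigma\bigl((j,k);\theta\bigr)=\sigma_0(b)\,a_j\,\chi_j(w)\Bigl[(-1)^kf(v/L)+\sqrt2\operatorname{Re}\bigl(i^kz(v/L)\bigr)\Bigr]. \tag{5.7}
$$

The Gaussian hazard rate $y'$ satisfies $0<y'\le1+|w|$ and $y''=y'(y'-w)$. Hence every derivative of $y$ grows at most polynomially. On the support of $\chi_j$ we have $|w|\le C\sqrt{j+1}$, so each derivative of $\chi_j$ is bounded by a polynomial in $j$. The factor $a_j$ then makes each $\theta$-derivative of $\sigma$ bounded uniformly in the state.

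**Reward.** Let
$$
h=\sum_ja_je^{j/2}\,\mathbf 1\{\theta\in\Omega_j,\ 0<v<L,\ b>0\},\qquad d\bar\rho=\frac{1+h}{1+\int h\,d\rho_0}\,d\rho_0 .
$$
The density of $\bar\rho$ is positive, and $0<\bar D^2\le\int h^2d\rho_0\le\frac14\sum_ja_j^2\le1$. Define $Q^*=\int\sigma(\cdot;\theta)\,d\bar\rho$ and the deterministic bounded reward $r=AQ^*$. Then $Q^*=Q^\pi\in\mathcal F$, so $Q^*$ solves the projected Bellman equation.

Recall that $\sigma_0$ is odd, $z$ vanishes on $[0,1]$, and $\int\chi_j\,d\rho_0$ is proportional to $M_j$. It follows that $Q^*$ has coordinates $a_jM_j(H_j,0)$, where
$$
H_j=c_*e^{j/2-\sqrt j}
$$
for a constant $c_*\in(0,1]$. In particular, $\|Q^*\|_{\mathcal D}\le1$. This proves part (i) of Theorem 4.4.

By (5.6), the reward has coordinates $a_jM_j(r_j,0)$, where
$$
r_j=gH_j-c_jH_{j+1},\qquad c_j=\frac\gamma8\cdot\frac{a_{j+1}M_{j+1}}{a_jM_j}\in\Bigl[\frac\gamma{8e^2},\frac\gamma{8e}\Bigr].
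$$
Since $H_{j+1}\le e^{1/2}H_j$, we obtain
$$
\gamma/60\le c_j\le1/20,\qquad H_j\le r_j\le\tfrac32H_j . \tag{5.8}
$$
Nothing in this construction depends on $\alpha$.

### 5.4 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4 (ii) and (iii).* Let $J$ be the smallest level with $H_J\ge S\alpha$. Since $H_0\le1$, we have $J\ge1$ and $H_J\le e^{1/2}S\alpha$. Consequently,
$$
J\le C\log2\alpha,\qquad e^J\le C\alpha^2e^{2\sqrt J}.
$$
Define the rates $\nu_j=p_ja_j^2M_j/L^2$. They satisfy $e\le\nu_j/\nu_{j+1}\le e^4$ and $1/\nu_J\le Ce^{J+3\sqrt J}$. We can therefore choose the constant in $T_\alpha$ so that
$$
\max\{2(S+1),\,1/\varepsilon\}/\nu_J\le T_\alpha . \tag{5.9}
$$

We prove (4.1) for every initial distribution such that
$$
\mu_0(\Omega_j)\le(1+\varepsilon)M_j\quad\text{and}\quad\mu_0(G_j)\ge(1-\varepsilon)M_j\qquad\text{for all }j\le J+1. \tag{5.10}
$$
The Gaussian $\rho_0$ satisfies (5.10). By Chebyshev's inequality, an empirical measure violates it with probability at most
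$$
\sum_{j\le J+1}\frac{5}{\varepsilon^2mM_j}\le \frac{Ce^J}{m}.
$$
After enlarging the constant in $T_\alpha$, this is at most $T_\alpha/m$. So both parts follow from this claim.

**Step 1: Each level is a cell.** The function $Q_t/\alpha$ has coordinates $a_jM_j(F_j,Z_j)$, where
$$
(F_j,Z_j)(t)=M_j^{-1}\int\sigma_0(b)\chi_j(w)\bigl(f(v/L),z(v/L)\bigr)\,d\mu_t .
$$
Set
$$
I_j(t)=r_j/\alpha+c_jF_{j+1}(t). \tag{5.11}
$$
By (5.6) and (5.7), the TD force in (3.1) is the negative $\theta$-gradient of
$$
\alpha^{-1}\langle AQ_t-r,\sigma(\cdot;\theta)\rangle=L^2\sum_j\nu_j\sigma_0(b)\chi_j(w)\Bigl[(gF_j-I_j)f(v/L)+\operatorname{Re}\bigl(\kappa Z_j\overline{z(v/L)}\bigr)\Bigr]. \tag{5.12}
$$

A neuron that starts in $\Omega_j$ stays there. Indeed, consider the smallest interval containing its initial coordinate $w_0$ and the support of $\chi_j$. At the endpoints of this interval, the TD force vanishes and the weight decay does not point outward. By (5.10), it follows that $|F_j|\le(1+\varepsilon)(S+1)\le S+2$ for $j\le J+1$.

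For a neuron that starts in $G_j$, the functions $\chi_j$ and $\sigma_0$ are locally constant, so $w$ and $b$ never move. Put $s=\operatorname{sign}(b)\,v/L$, so that $|s(0)|\le\varepsilon$. Since $f$ and $z$ are odd, the neuron contributes $(f(s),z(s))$ to the integral defining $(F_j,Z_j)$. By (5.12), in the time $\tau=\nu_jt$, the variable $s$ solves (5.4) with $(I,F,Z)=(I_j,F_j,Z_j)$ and $\tilde\lambda=\lambda/\nu_j$. For $j\le J$, (5.9) gives $\tilde\lambda\le\varepsilon$.

By (5.10), the mass of $G_j$ is within $\varepsilon M_j$ of $M_j$, and the rest of $\Omega_j$ has mass at most $2\varepsilon M_j$. This gives (5.5), with the expectation conditional on $\theta_0\in G_j$. Hence every level $j\le J$ is an $\varepsilon$-cell. By (5.11), it interacts with the other levels only by reading the output of level $j+1$.

**Step 2: The cells switch in turn.** For $j\le J$, (5.8) and the choice of $J$ give
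$$
0\le r_j/\alpha\le\tfrac32e^{1/2}S\le\tfrac52S,\qquad I_j\le\tfrac52S+\frac{S+2}{20}\le3S .
$$
Moreover, $H_{J-n}\le H_Je^{\sqrt n-n/2}$. By the choice of $n_0$,
$$
r_j/\alpha\le1/4\qquad\text{for }j\le J-n_0. \tag{5.13}
$$

We show by downward induction on $j\le J$ that there are times $t_j\le t_j'$ with
$$
t_j'-t_j\le\frac S{\nu_j},\qquad t_j'\le(S+1)\sum_{l=j}^J\frac1{\nu_l}\le\frac{2(S+1)}{\nu_J}, \tag{5.14}
$$
such that $F_j\ge-3$ at all times, $F_j\le3$ up to time $t_j$, and $F_j\ge S-1$ from time $t_j'$ on.

At level $J$, we have $I_J\ge S-(S+2)/20\ge7$ at all times. Lemma 5.3 applies with $\tau_1=\tau_2=0$ and gives the claim.

Suppose that the claim holds at level $j+1$. By (5.8) and (5.11), we have $I_j\ge-3/20$ at all times and $I_j\ge\gamma(S-1)/60=7$ from time $t_{j+1}'$ on. Take $\tau_2=\nu_jt_{j+1}'$ and distinguish two cases.

- If $j>J-n_0$, take $\tau_1=0$. By (5.14), $\tau_2\le2(S+1)e^{4n_0}=\Lambda$.
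- If $j\le J-n_0$, take $\tau_1=\nu_jt_{j+1}$. Before that time, (5.13) gives $I_j\le1/4+3/20<1/2$. By (5.14), $\tau_2-\tau_1\le e^4S\le\Lambda$.

In both cases Lemma 5.3 applies. Setting $t_j=\tau_3/\nu_j$ and $t_j'=\tau_4/\nu_j$ completes the induction.

**Step 3: The error at level zero.** By (5.9) and (5.14), $F_0(t)\ge S-1$ for all $t\ge T_\alpha$. For these $t$,
$$
\|Q_t-Q^*\|_{\mathcal D}^2\ge p_0M_0^2(\alpha F_0-H_0)^2\ge\tfrac13(1-e^{-1})^2(S-2)^2\alpha^2\ge\alpha^2 .
$$
Finally, $F_0$ is the $\mu_t$-integral of a fixed Lipschitz function whose $\rho_0$-integral is zero. Hence $\mathcal W_2(\mu_t,\rho_0)\ge1/C$. ∎

*Proof of Corollary 4.5.* The lower bound follows from Theorem 4.4 (iii), since $T_\alpha=m^{2\beta+o(1)}=o(m)$.

For the upper bound, draw $m$ independent pairs from an optimal coupling of $\rho_0$ and $\rho^*$, and let $(\theta_0,\theta^*)$ be uniform on these pairs. Averaged over the draw, the first quantity in (5.1) is at most $2$, and the square of the second is at most $\alpha^2B_0^2/m$. By Markov's inequality, (5.1) holds with $R^2=\log m$ and $\zeta^2=\alpha^2\log m/m$, with probability tending to one. For large $m$, we have $m^{\beta'}\le R^2/(2\Delta^2)$. Lemma 5.2 and (2.1) finish the proof. ∎

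## 6 Extension to Weight Decay and Q-Learning

### 6.1 The Critical Weight Decay

Decay toward the initialization is a known regularizer for wide networks (Hu et al., 2020). Theorem 4.4 shows that a strength $\lambda\le1/T_\alpha$ does not prevent forgetting. The next theorem matches the exponent.

**Theorem 6.1.** Let Assumptions 4.1 and 4.2 hold and let $\lambda\ge8/t_\alpha=32B_2^2\bar D^2/\alpha^2$. Then the mean-field dynamics has a limit $\rho_\infty$, with $\mathcal W_2(\rho_t,\rho_\infty)=O(e^{-\lambda t/2})$ as $t\to\infty$, and
$$
\|Q(\cdot;\rho_\infty)-Q^*\|_{\mathcal D}^2\le\frac{9\lambda\bar D^2}{4(1-\gamma)} .
$$

*Proof.* Take $R^2=2\bar D^2$ and $\zeta=0$, as in §5.1. The hypothesis says that $B_2^2R^2/\alpha^2\le\lambda/16$, so $2\Delta^2\le\lambda R^2/8$. By (5.2), $\dot d_t<0$ whenever $d_t=2R^2$. Thus $d_t\le2R^2$ for all $t$, and integrating (5.2) gives
$$
\int_0^tE_s\,ds\le R^2\Bigl(1+\frac{9\lambda t}8\Bigr). \tag{6.1}
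$$
By the Cauchy–Schwarz inequality,
$$
\int_0^t\ell_s\,ds\le\Bigl(\frac{\lambda t}8+\frac{9\lambda^2t^2}{64}\Bigr)^{1/2}\le\frac{3\lambda t}8+\frac16 .
$$
Now (5.3) gives $N_t\le N_0\exp(1/3-5\lambda t/4)$. Hence $\theta_t$ converges in $L^2$ at the stated rate, and $Q_t$ converges uniformly. By (6.1), the limit of $E_t$ is at most $9\lambda R^2/8$. We conclude by (2.1). ∎

With $\lambda=8/t_\alpha$, the limiting squared error is $O(\alpha^{-2})$. This is the order that Theorem 4.3 guarantees for plain TD stopped at time $t_\alpha$.

### 6.2 Q-Learning and Soft Q-Learning

The instance of Theorem 4.4 has a single action, so Q-learning and soft Q-learning coincide with TD on it. The exploration conditions that Zhang et al. (2020, §6) impose on these algorithms hold with margin $1-\gamma$. Consequently, their guarantees for Q-learning and soft Q-learning also fail if the best iterate is replaced by the last one.

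## A Proofs for §5

### A.1 Proof of Lemma 5.1

Let $V(\theta)=\langle AQ^*-r,\sigma(\cdot;\theta)\rangle$. The variational inequality for the projection, tested with $\sigma(\cdot;\theta)\in\mathcal F$, gives $V(\theta)\ge\int V\,d\bar\rho$ for every $\theta$. Since $V$ is continuous and $\bar\rho$ has full support, $V$ is constant. This step is essentially Lemma 5.1(ii) of Zhang et al. (2020). We may therefore replace $AQ_t-r$ by $Ae_t$ in (3.1).

Let $u=\alpha(\theta_t-\theta_0)$ and $u^*=\alpha(\theta^*-\theta_0)$. For a square-integrable random vector $\xi$, define $\mathcal J\xi=\mathbb E[\nabla_\theta\sigma(\cdot;\theta_t)\cdot\xi]\in L^2(\mathcal D)$. Then
$$
\dot u=-\mathcal J^*Ae_t-\lambda u,\qquad \dot e_t=\mathcal J\dot u .
$$
For $\lambda=0$, this gives $N_t=\mathbb E|\dot u|^2=-\langle Ae_t,\dot e_t\rangle$.

If $d_t\le2R^2$, Taylor's formula at $\theta_t$ and (5.1) give
$$
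\|\mathcal J(u-u^*)-e_t\|_{\mathcal D}\le\frac{B_2d_t}{2\alpha}+\zeta\le\Delta .
$$
Also, $2\mathbb E[u\cdot(u-u^*)]=\mathbb E|u|^2+d_t-\mathbb E|u^*|^2\ge d_t-R^2$. Using (2.1), we obtain
$$
\dot d_t\le-2E_t+2\sqrt{2E_t}\,\Delta-\lambda(d_t-R^2).
$$
Since $2\sqrt{2E_t}\,\Delta\le E_t+2\Delta^2$, this proves (5.2).

Differentiating the equation for $u$ once more gives
$$
\ddot u=-\mathcal J^*A\dot e_t-\alpha^{-1}\langle Ae_t,\nabla_\theta^2\sigma(\cdot;\theta_t)\rangle\,\dot u-\lambda\dot u .
$$
By (2.1), the matrix multiplying $\dot u$ in the middle term has norm at most $\ell_t$. Taking the inner product with $2\dot u$ and then the expectation proves (5.3). ∎

### A.2 Proof of Lemma 5.2

Let $t\le R^2/(2\Delta^2)$. Since $d_0\le R^2$, (5.2) and continuity give
$$
d_t+\int_0^tE_s\,ds\le R^2+2\Delta^2t\le2R^2 .
$$
Consequently,
$$
\int_0^t\ell_s\,ds\le\frac{B_2}\alpha\sqrt{4tR^2}\le\frac{\sqrt2B_2R^2}{\alpha\Delta}\le\sqrt2 .
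$$

By (2.1), $N_t=-\langle Ae_t,\dot e_t\rangle\le\bigl(2E_t\,\mathcal E(\dot e_t)/(1-\gamma)\bigr)^{1/2}$. Therefore
$$
2tN_t\le\frac{2E_t}{1-\gamma}+t^2\mathcal E(\dot e_t).
$$
Define $Y_t=t^2N_t+\int_0^ts^2\mathcal E(\dot e_s)\,ds$. The last inequality and (5.3) give
$$
\dot Y_t\le\frac{2E_t}{1-\gamma}+2\ell_tY_t .
$$
By Gronwall's inequality, $Y_t\le4\exp(2\sqrt2)R^2/(1-\gamma)$.

Since $\mathcal E$ is a positive quadratic form, $\dot E_t\le2\sqrt{E_t\,\mathcal E(\dot e_t)}$. Integrating the derivative of $tE_t$ yields
$$
tE_t\le\int_0^tE_s\,ds+2\Bigl(Y_t\int_0^tE_s\,ds\Bigr)^{1/2}\le2R^2+\frac{4\sqrt2\exp(\sqrt2)R^2}{\sqrt{1-\gamma}}\le\frac{26R^2}{\sqrt{1-\gamma}} .
$$
This proves the lemma. ∎

### A.3 Proof of Lemma 5.3

**A single neuron.** If all neurons sat at one point $s$, their velocity without input or decay would be
$$
\Phi(s)=-gf(s)f'(s)-\operatorname{Re}\bigl(\kappa z(s)\overline{z'(s)}\bigr).
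$$
On $[0,S]$ we have $z\overline{z'}=\varrho\varrho'-i\omega\varrho^2$. Since $\gamma\omega/2=4S$, this gives $\Phi=-gs-\varrho\varrho'+4S\varrho^2$ there. As $1\le g\le3/2$, we obtain
$$
\Phi(s)=-gs\ \text{ on }[-1,1],\qquad \Phi\ge-5\ \text{ on }[-1,2],\qquad \Phi\ge2\ \text{ on }[2,S]. \tag{A.1}
$$

**The width of the population.** We require $\varepsilon\le1/(3S+3)$, so that (5.5) gives $|F|\le S+2$ and $|Z|\le2$. Let $s_\pm$ solve (5.4) with $s_\pm(0)=\pm\varepsilon$, and put $\delta=s_+-s_-$. The right-hand side of (5.4) is Lipschitz in $s$ and nondecreasing in $s(0)$. By comparison, every neuron stays in $[s_-,s_+]$.

All derivatives of $f$ and $z$ are bounded, $|I|\le3S$, and $f'=1$ on $[-1,S]$. Hence, by (5.4) and (5.5), there is a constant $K\ge1$, depending only on $\gamma$, such that
$$
\frac{d\delta}{d\tau}\le K\delta+2\varepsilon \tag{A.2}
$$
and, for either sign,
$$
|F-f(s_\pm)|+\Bigl|\frac{ds_\pm}{d\tau}-I-\Phi(s_\pm)\Bigr|\le K(\delta+\varepsilon)\qquad\text{whenever }s_\pm\in[-1,S]. \tag{A.3}
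$$
We choose $\varepsilon$ so that, in addition, $5K\varepsilon e^{K(\Lambda+S+1)}\le1/8$.

**Waiting.** While $[s_-,s_+]\subset[-1,1]$, we have $f'=1$ and $z'=0$ at both endpoints. Then $d\delta/d\tau=-\tilde\lambda(\delta-2\varepsilon)$, so $\delta$ stays exactly equal to $2\varepsilon$. In particular, the right-hand side of (A.3) is at most $1/8$.

Before time $\tau_1$, the velocity of $s_+$ at $1$ is thus at most $\frac12-1+\frac18<0$. The velocity of $s_-$ at $-1$ is at least $-\frac14+1-\frac18>0$. Therefore $[s_-,s_+]\subset[-1,1]$ and $\delta=2\varepsilon$ on all of $[0,\tau_1]$, however long this interval is.

**Switching.** On the window $[\tau_1,\tau_1+\Lambda+S+1]$, (A.2) gives $\delta\le4\varepsilon e^{K(\Lambda+S+1)}$. The right-hand side of (A.3) is again at most $1/8$. By (A.1), the following hold within the window.

- The velocity of $s_-$ is positive at $s_-=-1$.
- It is at least $7-5-\frac18>1$ when $s_-\in[-1,2]$ and $\tau\ge\tau_2$.
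- It is at least $-\frac14+2-\frac18>1$ when $s_-\in[2,S]$.

Hence $s_-$ first reaches $2$ at a time $\tau_3\le\tau_2+3$. It then increases and reaches $S$ at a time $\tau_4\le\tau_3+S-2\le\tau_2+S+1$, which lies in the window. By (A.3), we have $|F|\le3$ on $[0,\tau_3]$ and $F\ge0$ on $[\tau_3,\tau_4]$.

**Locking.** Consider any time at which $s_-=S$. All neurons then lie in $[S,\infty)$, where $|z(s)-z(S)|\le\gamma/8$. By (5.5),
$$
|Z-z(S)|\le\gamma/8+3\varepsilon\le\gamma/6 .
$$
Since $|\kappa|\le3/2$ and $|z'(S)|=\omega$, we get
$$
-\operatorname{Re}\bigl(\kappa Z\overline{z'(S)}\bigr)\ge\frac{\gamma\omega}2-\frac{\gamma\omega}4=2S .
$$
By (5.4),
$$
\frac{ds_-}{d\tau}\ge-\frac14-\frac32(S+2)+2S-\varepsilon(S+1)>0 .
$$
This bound does not involve $\delta$, so it remains valid after the window. Thus $s_-\ge S$ for all $\tau\ge\tau_4$. Since $f\ge S$ on $[S,\infty)$, (5.5) gives $F\ge S-1$ for all $\tau\ge\tau_4$. ∎
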